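# Discovering Causal Graphs from One or Two Scoring Mechanisms in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

People who are scored on their features change those features, and their responses carry information about causal structure. Yan, Gupta and Lipton (2023) showed that, under a faithfulness assumption, $n(n-1)/2$ adaptive deployments recover the graph of an additive noise model with $n$ features and unknown separable costs. We show that a constant number suffices. For smooth post-nonlinear models, two non-adaptive mechanisms that read only the features recover the graph, without knowledge of its skeleton. No faithfulness is assumed: the guarantee holds for every uniformly bounded cost structure outside a null set of rescalings, and some such exception is unavoidable. If the score may also read the outcome, as in the earlier algorithm, one binary mechanism determines how the population responds to other mechanisms. It recovers the graph under the earlier faithfulness assumption, which is optimal, and it identifies the risk–improvement tradeoff when costs are unknown.

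## 1 Introduction

A published scoring rule is both a predictor and an incentive. Whether the effort it attracts improves the outcome depends on the causal graph linking the features and the outcome. An institution that does not know this graph can try to learn it by deploying mechanisms and watching the responses. A deployment may take a whole admissions or lending cycle, so their number matters.

Yan, Gupta and Lipton (2023), henceforth YGL, formalized this problem as *Causal Strategic Prediction*. For general separable costs, their Theorem 6 uses $n(n-1)/2$ deployments, each testing one hypothesis on the whole population. They ask whether discovery is possible in post-nonlinear models. We show that one mechanism can run all the necessary tests together, on different parts of the population. The difficulty is that individuals choose which test they take, according to costs that the institution does not know.

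### 1.1 Paper Contributions

Our first algorithm uses **two deployments** (Theorem 2). Its scores depend only on the features, and it applies to post-nonlinear models with analytic noise densities. It needs neither the skeleton nor a faithfulness assumption. For each cost structure, it can fail only on a null set of rescalings of the actions. Proposition 1 shows that no algorithm can avoid all such exceptions.

Our second algorithm uses **one deployment** (Theorem 3), with a score that may read the outcome. It identifies the distribution of the sets that individuals can reach. This reduces YGL's bound from $n(n-1)/2$ to the optimal value $1$ under their own faithfulness assumption. It also removes their need for known costs when computing the Pareto front (Corollary 4).

As in YGL, the institution observes distributions exactly. Our mechanisms are discontinuous, and we give no bounds on sample size or running time. Section 4.2 lists the regularity conditions that we add.

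## 2 Related Works

### 2.1 Causal View of Strategic Manipulation

Hardt et al. (2016) treat manipulation as gaming, while Kleinberg and Raghavan (2020) study scores that induce useful effort. Miller et al. (2020) reduce edge orientation to incentive design, and Shavit et al. (2020) learn linear models from responses.

The closest work is YGL, whose model and performance measure we adopt. Besides the quadratic bound, they obtain $n$ deployments for costs that have zero marginal cost at zero and restricted heterogeneity. We know of no later improvement of either bound. Efthymiou et al. (2025) take the graph topology as known, and Kühne et al. (2026) use training environments in place of observed responses. Mendler-Dünner et al. (2022) show that randomized or discrete predictions can identify the effect of predictions on outcomes. Theorem 3 is similar in spirit, but its score is deterministic and the features are manipulable.

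### 2.2 Causal Discovery

Many additive and post-nonlinear models are identifiable from observations alone (Hoyer et al., 2008; Zhang and Hyvärinen, 2009; Peters et al., 2014). Deployments are needed for the others, which include linear Gaussian models. We borrow from Peters et al. the argument that extracts a reversed edge from two competing graphs. Lemma 7 concerns the reversible pairs classified by Zhang and Hyvärinen, and we prove the inequality we need directly.

A constant number of environments is known to suffice in some non-strategic settings. Rothenhäusler et al. (2015) treat linear models with uncorrelated shifts. Montagna and Locatello (2026) treat invertible models, assuming faithfulness and two auxiliary environments in which all noises change and stay independent. Best responses need not meet these conditions. Feature-dependent costs and a shared budget make the shifts dependent, and linear costs can leave most variables untouched.

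## 3 Causal Strategic Prediction

**Setup.** There are $n\ge2$ features $X$ and an outcome $Y$. The vector $Z=(X,Y)$ follows a structural causal model (SCM) on an unknown directed acyclic graph $G$:
$$Z_v=h_v(Z_{\mathrm{pa}(v)},U_v).$$
Each $h_v$ is continuous and depends on every listed parent. The noises are independent and have positive densities on $\mathbb R$. The institution knows the natural distribution $\mathcal D_0$ of $Z$.

### 3.1 Modeling the Causal Effects of Best Response

An individual's *type* is their noise vector $u$. An action $a\in\mathbb R^n$ produces the point $z(u,a)=(x(u,a),y(u,a))$ given by
$$z_v=h_v(z_{\mathrm{pa}(v)},u_v)+a_v,\qquad a_Y=0.$$
Costs are separable and may depend on all the natural features $x=x(u,0)$:
$$c(a;x)=\sum_{i=1}^n c_i(a_i;x).$$
Each $c_i$ is jointly continuous, vanishes at $a_i=0$, and strictly increases as $a_i$ moves away from $0$ in either direction. The budget is $b>0$, and each feasible set $\mathcal A(x)=\{a:c(a;x)\le b\}$ is bounded. The institution knows neither $c$ nor $b$.

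### 3.2 Individual's Best Response

The *reachable set* of type $u$ is
$$R(u)=\{z(u,a):a\in\mathcal A(x(u,0))\}.$$
When a mechanism $f$ is deployed, each individual moves to a maximizer of $f$ over $R(u)$. Ties are broken by an arbitrary measurable rule. The institution observes the resulting distribution $\mathcal D(f)$ of features and outcome.

## 4 Limits of Discovery

### 4.1 An Obstruction for Every Algorithm

For a *scale* $s\in(0,\infty)^n$, define
$$c^s(a;x)=\sum_i c_i(a_i/s_i;x).$$
For linear or quadratic costs, choosing $s$ amounts to choosing the cost weights.

**Proposition 1.** *There are two linear Gaussian models with quadratic costs and different graphs that have the same $\mathcal D_0$ and, at every scale with $s_1=s_2$, the same best responses to every mechanism.*

*Proof.* Let $(X_1,X_2)$ be standard Gaussians with correlation $\varrho\in(0,1)$, and let all other nodes be isolated. In the first model, $X_1\to X_2$ and
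$$c(a)=a_1^2+\frac{a_2^2}{1-\varrho^2}+\sum_{j>2}a_j^2.$$
The second model exchanges indices $1$ and $2$. In both, a displacement $\delta$ of the features costs
$$\frac{\delta_1^2-2\varrho\delta_1\delta_2+\delta_2^2}{s_1^2(1-\varrho^2)}+\sum_{j>2}\frac{\delta_j^2}{s_j^2}.$$
Individuals at the same natural point therefore have the same reachable set. ∎

### 4.2 Assumptions

**Smooth post-nonlinear models.** These have $h_v(p,u)=\varphi_v(g_v(p)+u)$, where $g_v$ is $C^1$ and $\varphi_v$ is an increasing $C^1$ diffeomorphism of $\mathbb R$. The noise densities are positive, bounded and real-analytic. Gaussian, logistic, Student and Gumbel noises qualify. Additive models are the case $\varphi_v=\mathrm{id}$.

**Uniformly bounded costs.** A cost is *$\Lambda$-bounded* if
$$[-1/\Lambda,1/\Lambda]^n\subseteq\mathcal A(x)\subseteq[-\Lambda,\Lambda]^n\quad\text{for all }x.$$
It is *uniformly bounded* if this holds for some $\Lambda$, which need not be known. Every cost of Section 3 that does not depend on $x$ qualifies.

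**Invertible outcome.** An SCM has an *invertible outcome* if every $h_v(p,\cdot)$ maps onto $\mathbb R$ and $h_Y(p,\cdot)$ is strictly increasing. This class contains the additive, post-nonlinear and location-scale models of Section 3.

Algorithm 1 uses the first two conditions, and Algorithm 2 uses only the third. Relative to YGL's Theorem 6, Algorithm 2 thus adds only positive noise densities and bounded feasible sets.

| | YGL, Theorem 6 | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| Deployments | $n(n-1)/2$, adaptive | $2$, non-adaptive | $1$ |
| SCM | Additive | Smooth post-nonlinear | Invertible outcome (additive in Corollary 4(c)) |
| Separable cost | General | Uniformly bounded | General |
| Score reads $Y$ | If $Y$ is adjacent to the tested node | No | Yes |
| Used to recover $G$ | Skeleton, faithfulness | Scale outside a null set | As in YGL |

## 5 Discovery Algorithm with Two Deployments

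A *candidate* is a smooth post-nonlinear model with natural distribution $\mathcal D_0$. We keep one for each graph that admits one, so there are finitely many.

An *experiment* consists of:

- a bounded open *window* $O\subset\mathbb R^n$;
- a closed *target* $\Pi\subseteq\mathbb R^n$;
- a continuous score $q:\mathbb R^n\to\mathbb R$;
- a statistic $T:\mathbb R^{n+1}\to[0,1]$.

Let $H(t)=1/(1+e^{-t})$. Given experiments $m=1,2,\dots$ with disjoint windows, define
$$f^\pm(x)=\begin{cases}H(\pm q_m(x)),&x\in O_m\cap\Pi_m,\\ 0,&x\in O_m\setminus\Pi_m,\\ 2,&x\text{ lies in no window.}\end{cases}\tag{1}$$
The *contrast* of experiment $m$ is
$$\Delta_m=\mathbb E_{\mathcal D(f^+)}\big[T_m\mathbf 1\{X\in O_m\cap\Pi_m\}\big]-\mathbb E_{\mathcal D(f^-)}\big[T_m\mathbf 1\{X\in O_m\cap\Pi_m\}\big].$$

**Algorithm.** Anyone who can leave the windows does so. The group that takes part in an experiment depends on the unknown costs, but it is the same group in both deployments. Selection therefore cancels in the contrast.

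> **Algorithm 1: Discovery by Paired Mechanisms**
>
> 1. List the candidates. In each pair, label a *null* and an *alternative* as in Lemma 6.
> 2. Enumerate all combinations of a pair and an integer $\Lambda\ge1$. For each, take the experiment of Lemma 6, with $L$ so large that $[-L,L]^n$ contains all earlier windows.
> 3. Deploy $f^+$ and $f^-$.
> 4. In each pair, the alternative wins if some contrast of that pair is nonzero. Otherwise the null wins.
> 5. Return the graph of the candidate that wins all its pairs, if there is one.

**Theorem 2.** *Fix a smooth post-nonlinear model and a uniformly bounded cost $c$. Let ties be broken measurably in the type and the scale. Under the cost $c^s$, Algorithm 1 recovers the full graph with two deployments for Lebesgue-almost every $s$. The exceptional scales lie in a finite union of sets, each of which meets every line parallel to some fixed coordinate axis at most once.*

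**Proof Sketch.** Each statistic is a function of noise terms that, under the null, participants do not alter. A true null therefore always wins. If the two candidates give $Y$ different parents, we choose a score for which no participant contributes negatively to the contrast under the alternative.

Otherwise the candidates reverse an edge between two features, and individual contributions can have either sign. Making one action more effective weakly decreases every contribution, and a contribution that stays fixed must be nonnegative. We deduce that the contrasts cannot all vanish at two values of that scale. Appendix B gives the proof. ∎

## 6 Discovery Algorithm with One Deployment

YGL's algorithm for general costs deploys the residual of a feature on its neighbors, which may include $Y$. In this section we also allow scores on $\mathbb R^{n+1}$, as when a reward is settled after the outcome is seen.

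**Algorithm.** No action changes $U_Y$, so each individual is confined to one level set of the outcome's residual. We place different targets on different level sets, and $U_Y$ acts as a lottery among them. The residual is initially unknown, so the construction must serve every residual compatible with $\mathcal D_0$.

> **Algorithm 2: Discovery by One Binary Mechanism**
>
> 1. List the outcome residuals compatible with $\mathcal D_0$, and build the set $E$ of Appendix C.1.
> 2. Deploy $f^*=\mathbf 1_E$.
> 3. Select the residual whose law under $\mathcal D(f^*)$ has no atom.
> 4. Recover the law of $R(U)$ from the acceptance rates conditional on this residual.
> 5. Carry out any further tests offline, using this law.

**Theorem 3.** *From $\mathcal D_0$ one can construct a Borel mechanism $f^*:\mathbb R^{n+1}\to\{0,1\}$ with the following property. Among all SCMs with an invertible outcome, all costs and budgets of Section 3, and all tie-breaking rules, the pair $(\mathcal D_0,\mathcal D(f^*))$ determines the law of the random set $R(U)$.*

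**Proof Sketch.** Some targets create an atom in every false residual, which reveals the true one. The others reveal the probability of reaching each finite set in a dense family. These probabilities determine the law of $R(U)$. Appendix C gives the proof. ∎

YGL's *Mean Interventional Faithfulness* requires that, under the mechanisms their algorithm deploys, the mean of a node changes exactly when the node depends on an intervention.

**Corollary 4.** *In the setting of Theorem 3, one deployment suffices for each of the following tasks.*

*(a) Identifying $\mathcal D(f)$ for every continuous $f$ with almost surely unique best responses, and hence the risk–improvement Pareto front of any family of such mechanisms.*

*(b) Reproducing the output of any adaptive algorithm, if ties are broken by a known rule that depends only on the set of optimal points.*

*(c) Recovering the full graph under the hypotheses of YGL's Theorem 6: an additive SCM, a known skeleton, and Mean Interventional Faithfulness. For this task, zero deployments do not suffice.*

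## 7 Discussion

**Self-Selection as a Design Tool.** Neither algorithm estimates the costs in order to correct for selection. The first holds the selected group fixed across deployments. The second assigns tests through a quantity that nobody can change.

**The Role of Faithfulness.** Proposition 1 shows that costs can hide an edge's direction completely. In the setting of Theorem 2, this requires an exact relation among the scales, whatever the shape and heterogeneity of the costs.

## 8 Future Work

We do not know whether one deployment suffices when the score reads only the features, or whether Theorem 2 holds without analytic noise. Our mechanisms also devote very small parts of the population to some tests. With finite samples, we expect a tradeoff between the number of deployments and the size of each.

## References

- V. Efthymiou, C. Podimata, D. Sen, J. Ziani (2025). Incentivizing desirable effort profiles in strategic classification: the role of causality and uncertainty. arXiv:2502.06749.
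- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters (2016). Strategic classification. ITCS.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf (2008). Nonlinear causal discovery with additive noise models. NeurIPS.
- J. Kleinberg, M. Raghavan (2020). How do classifiers induce agents to invest effort strategically? ACM TEAC.
- L. Kühne, F. Schur, J. Peters (2026). Prediction-intervention games and invariant sets. arXiv:2605.16828.
- C. Mendler-Dünner, F. Ding, Y. Wang (2022). Anticipating performativity by predicting from predictions. NeurIPS.
- P. Milgrom, C. Shannon (1994). Monotone comparative statics. Econometrica.
- J. Miller, S. Milli, M. Hardt (2020). Strategic classification is causal modeling in disguise. ICML.
- I. Molchanov (2005). *Theory of Random Sets*. Springer.
- F. Montagna, F. Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf (2014). Causal discovery with continuous additive noise models. JMLR.
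- D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen (2015). backShift: learning causal cyclic graphs from unknown shift interventions. NeurIPS.
- Y. Shavit, B. Edelman, B. Axelrod (2020). Causal strategic linear regression. ICML.
- T. Yan, S. Gupta, Z. Lipton (2023). Discovering optimal scoring mechanisms in causal strategic prediction. arXiv:2302.06804.
- K. Zhang, A. Hyvärinen (2009). On the identifiability of the post-nonlinear causal model. UAI.

## A Proof Preliminaries

**Notation.** When $h_v(p,\cdot)$ is an increasing bijection, the *residual* $r_v(z)$ is the continuous function defined by $z_v=h_v(z_{\mathrm{pa}(v)},r_v(z))$. An action is *strictly feasible* if it costs less than $b$. A set of nodes is *ancestral* if it contains the parents of its members.

**Basic Properties.**

**(F1)** For fixed $u$, the map $a\mapsto x(u,a)$ is a homeomorphism of $\mathbb R^n$, and its inverse is jointly continuous in the type and the destination. This follows by solving for $a$ in topological order.

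**(F2)** If $a$ is feasible, then $ta$ is strictly feasible for $0\le t<1$. Hence the reachable feature vectors form a compact connected set equal to the closure of its interior. Strict feasibility persists under small changes of action and type.

**(F3)** If $a_v=0$, then $r_v(z(u,a))=u_v$. In particular, $r_Y$ never changes.

**(F4)** In a post-nonlinear model, distinct values of $g_v$ give distinct conditional laws of $Z_v$. So, within any set of non-descendants containing $\mathrm{pa}(v)$, the parents are exactly the variables on which this conditional law depends. Positive densities and continuity let us ignore null sets here.

Two post-nonlinear models with the same $\mathcal D_0$ and the same parents of $v$ have the same conditional quantile function for $Z_v$. Their equations for $v$ thus agree up to an increasing change of the noise. We may therefore identify the true model with the candidate for its graph.

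## B Deferred Material on Algorithm 1

### B.1 Proof of Theorem 2

Call a type *enrolled* in an experiment if all its reachable feature vectors lie in the window and at least one lies in the target.

**Lemma 5.** *Best responses to $f^\pm$ exist. Under either mechanism, a type ends in $O_m\cap\Pi_m$ exactly when it is enrolled in experiment $m$. It then maximizes $\pm q_m$ over its reachable points in $\Pi_m$.*

*Proof.* A type that can reach a point outside all windows obtains the maximal score $2$, which is available only there. Otherwise its reachable feature set is connected and covered by disjoint open windows, so it lies in one of them. The claim now follows from $0<H<1$ and compactness. ∎

Consequently,
$$\Delta=\mathbb E\big[(T(z^+)-T(z^-))\,\mathbf 1\{\text{enrolled}\}\big],\tag{2}$$
where $z^\pm$ are the two responses of the same type.

**Lemma 6 (Main Lemma).** *Any two candidates can be labeled null and alternative, and a feature $i$ can be chosen, so that the following holds. For all integers $L,\Lambda\ge1$, there is an experiment whose window avoids $[-L,L]^n$ and which satisfies, under any tie-breaking:*

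*(a) If the null is true, then $\Delta=0$ for every cost.*

*(b) Suppose the alternative is true. Let $c^s$ and $c^{\hat s}$ be $\Lambda$-bounded, where $s,\hat s$ differ only in coordinate $i$ and $\hat s_i\ge(1+1/\Lambda)s_i$. Then the contrast is nonzero under at least one of these two costs.*

*Proof of Theorem 2.* Consider a pair containing the true model. If the truth is the null, it wins at every scale, by (a).

Suppose it is the alternative and loses at two scales $s,\hat s$ that differ only in coordinate $i$, with $s_i<\hat s_i$. For large $\Lambda$, both costs are $\Lambda$-bounded and $\hat s_i\ge(1+1/\Lambda)s_i$. The experiment for this $\Lambda$ contradicts (b).

The losing scales thus meet each line parallel to axis $i$ at most once. They form a measurable set, which is null by Fubini's theorem. Outside the finite union of these sets, the truth wins all its pairs and every other candidate loses to it. ∎

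We prove Lemma 6 in two cases. Bars denote objects of the null, and unbarred symbols refer to the alternative.

### B.2 Main Lemma when the Parents of $Y$ Differ

Label the candidates so that there is a feature $j\in\overline{\mathrm{pa}}(Y)\setminus\mathrm{pa}(Y)$. The choice of $i$ is immaterial. Parametrize the alternative's types by their natural features $x$ and outcome noise $v=u_Y$, and set
$$\Psi(x,v)=\bar r_Y(x,h_Y(x,v)).$$
This function is $C^1$, and $\partial_v\Psi>0$.

Call a type *remote* if no action in $[-\Lambda,\Lambda]^n$ brings its features into $[-L,L]^n$. Remote types form an open set. A type is a continuous function of its action, its resulting features and $v$. So for a compact interval $J$, the non-remote types with $v\in J$ form a compact set. Hence there is $L_J$ such that every type with $v\in J$ and $\|x\|_\infty>L_J$ is remote.

**Some remote type has $\nabla_x\Psi\ne0$.** Suppose not. The set $\{\|x\|_\infty>L_J\}$ is connected because $n\ge2$. On it, for $v\in J$, we can therefore write $\Psi(x,v)=\psi(v)$. Equivalently,
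$$h_Y(x,v)=\bar h_Y(x,\psi(v)).\tag{3}$$
If some feature $w$ lies outside $\overline{\mathrm{pa}}(Y)$, fix $x_w>L_J$ and let the other features vary. The right side of (3) depends on $x_j$ and the left side does not, a contradiction.

Thus $\overline{\mathrm{pa}}(Y)=[n]$. Then $\bar U_Y$ is independent of $X$. Writing $\bar F$ for its distribution function,
$$\Pr(U_Y\le v\mid X=x)=\bar F(\Psi(x,v)).\tag{4}$$
If $Y$ has no child in $G$, the left side does not depend on $x$. Then (3) holds for all $x$, which is again impossible.

So let $k$ be the first proper descendant of $Y$ in a topological order of $G$, and let $N$ be the features that are not descendants of $Y$. Then $Y\in\mathrm{pa}(k)\subseteq N\cup\{Y\}$. Fix $t>L_J$. By (4), each subinterval of $J$ has the same $U_Y$-probability given $(X_N,X_k>t)$ as given $(X_N,X_k<-t)$. By Bayes' rule, for almost every $x_N$ the ratio
$$\frac{\Pr(X_k>t\mid X_N=x_N,\,U_Y=v)}{\Pr(X_k<-t\mid X_N=x_N,\,U_Y=v)}$$
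is almost everywhere constant in $v\in J$. This ratio is a strictly increasing function of $g_k(x_N,h_Y(x_N,v))$. Since $J$ is arbitrary, continuity shows that $g_k$ does not depend on $y$. This contradicts $Y\in\mathrm{pa}(k)$ and proves the claim.

**The experiment.** Let $(x^0,v^0)$ be a remote type with $\nabla_x\Psi\ne0$. Put
$$\tau=\Psi(x^0,v^0),\quad q(x)=r_Y(x,\bar h_Y(x,\tau)),\quad T=\mathbf 1\{\bar r_Y\le\tau\},\quad \Pi=\mathbb R^n.$$
Since $\Psi(x,q(x))=\tau$, we have $q(x^0)=v^0$ and $\nabla q(x^0)\ne0$. Take $O=(-L',L')^n\setminus[-L,L]^n$, with $L'$ so large that a neighborhood of $(x^0,v^0)$ is enrolled under every $\Lambda$-bounded cost.

Under the null, no action changes $T$, so $\Delta=0$.

Under the alternative, a type ending at features $\tilde x$ has $T=\mathbf 1\{v\le q(\tilde x)\}$. Every contribution to (2) is therefore nonnegative. The type $(x^0,v^0)$ has a strictly feasible action giving $q>v$ and another giving $q<v$. The same is true of all nearby types, and each of them contributes $1$. Hence $\Delta>0$ for every $\Lambda$-bounded cost. ∎

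### B.3 Main Lemma when the Parents of $Y$ Agree

Label the candidates arbitrarily. Here $r_Y$ is an increasing function of $\bar r_Y$, so no action changes it in either model.

**Step 1: Choosing two features.** Following Peters et al. (2014), repeatedly delete a node that is a leaf of both graphs. By (F4), a deleted node has the same parents in both. The graphs differ, so the process stops at a nonempty set $W$, ancestral in both. Let $i$ be a leaf of $G[W]$. It has a child in $\bar G[W]$.

We have $i\ne Y$. Otherwise $U_Y$ would be independent of $Z_{W\setminus\{Y\}}$. But consider the first proper descendant of $Y$ in $\bar G[W]$. By (F4), its law given $U_Y$ and the non-descendants of $Y$ in $\bar G[W]$ depends on $U_Y$, a contradiction.

If $Y\in W$, then $i\notin\mathrm{pa}(Y)=\overline{\mathrm{pa}}(Y)$, since $i$ is a leaf of $G[W]$. So the children of $i$ in $\bar G[W]$ are features. Let $k$ be the last of them in a topological order of $\bar G$. Let $S$ consist of the nodes of $W\setminus\{i,k\}$ that are not descendants of $k$ in $\bar G$.

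The sets $S\cup\{i\}$ and $S\cup\{i,k\}$ are ancestral in $\bar G$. If $Y\in S$, it follows that $\mathrm{pa}(Y)\subseteq S$. By the choice of $k$, the Markov blanket of $i$ in $\bar G[W]$ lies in $S\cup\{k\}$. Thus (F4) gives $\mathrm{pa}(i)\subseteq S\cup\{k\}$.

**Step 2: The experiment.** Choose values $\zeta^0$ of $Z_S$ and $z_i^0$ of $Z_i$ with $\partial_i\bar g_k(z_i^0,\zeta^0)\ne0$, and let $\sigma$ be the sign of this derivative. Let
$$\Pi=\{x:x_v=\zeta^0_v\text{ for all features }v\in S\}.$$
On $\Pi$, the value $\zeta$ of $Z_S$ depends only on $u_Y$. If $Y\notin S$, let $J=\mathbb R$. Otherwise let $J$ be a compact interval with $r_Y(\zeta^0)$ in its interior, so short that $\partial_i\bar g_k(z_i^0,\zeta)$ has sign $\sigma$ whenever $u_Y\in J$. Define
$$q(x)=x_i,\qquad T=\mathbf 1\{r_Y\in J\}\,H(\sigma\bar r_k),\qquad O=\{x_k>L\}\cap(-L',L')^n.$$
We choose $L'$ in Step 6.

**Step 3: Proof of (a).** Under the null, every enrolled type chooses $a_k=0$. If not, resetting $a_k$ to zero would preserve $z_{S\cup\{i\}}$ and make the action strictly feasible. By (F1) and (F2), the type could then move $x_i$ further in either direction while staying on $\Pi$, contradicting optimality. By (F3), $T(z^+)=T(z^-)$, so $\Delta=0$.

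From now on, the alternative is true.

**Step 4: Monotonicity.** Fix a type with $u_Y\in J$, and the corresponding $\zeta$. The null's factorization gives a positive continuous density for $(Z_S,Z_k,Z_i)$. Its section at $\zeta$ is integrable: the factors for $k$ and $i$ integrate to one, and the others are bounded because the noise densities are.

By Step 1 and continuity, the normalized section has the null's conditional law for $Z_k$ and the alternative's conditional law for $Z_i$. In the coordinates $\xi=\bar\varphi_k^{-1}(z_k)$ and $w=\varphi_i^{-1}(z_i)$, it satisfies the hypotheses of Lemma 7 below. Put
$$\omega(z_k)=\varphi_i(g_i(z_k,\zeta)+u_i),$$
so that $z_i=\omega(z_k)+a_i$ on $\Pi$. Viewing $T$ as a function of $(z_k,z_i)$, that lemma gives:

- **(M1)** $\omega$ is strictly increasing in $\sigma z_k$.
- **(M2)** $T$ is strictly increasing in $\sigma z_k$ and strictly decreasing in $z_i$.
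- **(M3)** $T(z_k,\omega(z_k))$ is strictly increasing in $\sigma z_k$.

**Step 5: Comparing the two scales.** We use the standard exchange argument of monotone comparative statics (see Milgrom and Shannon, 1994). Consider a type with $u_Y\in J$ that is enrolled at both scales. For a sign $e\in\{+,-\}$, let $a^e,z^e$ be its action and endpoint under $f^e$ at scale $s$. Hats denote scale $\hat s$.

Put $t=a_i^e/s_i$ and $\hat t=\hat a_i^e/\hat s_i$, and let $\omega,\hat\omega$ be the corresponding values of $\omega$. The action $a_i$ affects neither $z_S$ nor $z_k$, so the available pairs $(\omega,t)$ are the same at both scales. Optimality gives $et\ge0$ and
$$e(\omega+s_it)\ge e(\hat\omega+s_i\hat t),\qquad e(\hat\omega+\hat s_i\hat t)\ge e(\omega+\hat s_it).$$
Adding these gives $e\hat t\ge et$, and the first then gives $e\omega\ge e\hat\omega$. The second gives $e(\hat z_i^e-z_i^e)\ge(\hat s_i-s_i)|t|$. With (M1), we obtain
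$$e\sigma(z_k^e-\hat z_k^e)\ge0,\qquad e(\hat z_i^e-z_i^e)\ge|a_i^e|/\Lambda,\qquad z_i^+\ge z_i^-.\tag{5}$$

Call $(u,a^+,a^-,\hat a^+,\hat a^-)$ a *configuration* if $u_Y\in J$, all four actions lie in $[-\Lambda,\Lambda]^n$ and lead to $\Pi$, and (5) holds for both signs. Configurations form a closed set that does not depend on the cost. On this set, define the continuous functions
$$d=T(z^+)-T(z^-),\qquad \hat d=T(\hat z^+)-T(\hat z^-).$$
By (M2) and (5), $d\ge\hat d$, and equality forces $a_i^+=a_i^-=0$. In that case $z_i^\pm=\omega(z_k^\pm)$, so (M1) and (M3) yield
$$d=\hat d\ \Longrightarrow\ d\ge0,\ \text{ with } d>0\text{ if }z_i^+>z_i^-.\tag{6}$$

**Step 6: Choosing the window.** Call a type *eligible* if $u_Y\in J$, it can reach $\Pi$, and all its reachable points have $x_k>L$. Eligibility does not depend on $s_i$. Enrollment may depend on $s_i$ through the outer box, and we now make this effect small.

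Start from a point with $z_S=\zeta^0$ and increase only $z_k$. The noises of the proper ancestors of $k$ stay fixed, while $u_k\to\infty$. We thus find a type whose natural features lie on $\Pi$, whose $u_Y$ is interior to $J$, and which has $x_k(u,a)>L$ for all $a\in[-\Lambda,\Lambda]^n$.

Let $K_0$ be a sufficiently small closed ball around this type, and let $p>0$ be its probability. By (F1), each type in $K_0$ reaches $\Pi$ by an action in $[-1/\Lambda,1/\Lambda]^n$. Coordinate $i$ of that action can be replaced by $\pm1/\Lambda$ without leaving $\Pi$. So under every $\Lambda$-bounded cost, these types are eligible, and they have $z_i^+-z_i^-\ge2/\Lambda$ when enrolled.

For $C\ge0$, let $D_C=d+C(d-\hat d)$. This is nondecreasing in $C$ and is at least $-1$. Make the following choices, none of which depends on the cost.

1. The configurations with $u\in K_0$ and $z_i^+-z_i^-\ge2/\Lambda$ form a compact set. By (6), the increasing open sets $\{D_C>0\}$ cover it. So $D_{C_0}\ge\kappa$ on it, for some $C_0$ and $\kappa>0$. Set $\eta=\kappa p/4$.
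2. Choose a compact $K_1\supseteq K_0$ with $\Pr(U\notin K_1)\le\eta$. The same covering argument gives $C\ge C_0$ such that $D_C>-\eta$ on all configurations with $u\in K_1$.
3. Choose a compact $K_2\supseteq K_1$ with $(1+2C)\Pr(U\notin K_2)\le\eta$. Choose $L'$ so that $x(u,a)\in(-L',L')^n$ for all $u\in K_2$ and $a\in[-\Lambda,\Lambda]^n$.

Types with $u_Y\notin J$ contribute nothing to (2). Any other type in $K_2$ is enrolled, at either scale, exactly when it is eligible. Types outside $K_2$ change each contrast by at most $\Pr(U\notin K_2)$. The two contrasts therefore satisfy
$$(1+C)\Delta-C\hat\Delta\ \ge\ \mathbb E\big[D_C\,\mathbf 1\{\text{eligible},\,U\in K_2\}\big]-\eta\ \ge\ \kappa p-3\eta\ >\ 0.$$
They cannot both vanish, which proves (b). ∎

### B.4 Reversible Pairs

**Lemma 7.** *Let $e^\lambda$ and $e^\mu$ be positive real-analytic densities on $\mathbb R$. Let $g,\bar g$ be $C^1$, with $\bar g$ nonconstant. Suppose a probability density on $\mathbb R^2$ has logarithm*
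$$\ell(\xi,w)=\alpha(\xi)+\lambda(w-g(\xi))=\beta(w)+\mu(\xi-\bar g(w)).$$
*Then $g'(\xi)\bar g'(w)>0$ everywhere, and $\xi\mapsto\xi-\bar g(g(\xi)+u)$ is strictly increasing for every $u$.*

*Proof.* Write $u=w-g(\xi)$ and $\rho=\xi-\bar g(w)$. Then $\partial_w\ell=\lambda'(u)$ and $\partial_\xi\ell=\mu'(\rho)$. So $\ell$ is $C^2$, and equality of its mixed derivatives gives
$$\lambda''(u)\,g'(\xi)=\mu''(\rho)\,\bar g'(w).\tag{7}$$

**Regularity.** A log-density on $\mathbb R$ is not affine, so $\lambda''$ and $\mu''$ have isolated zeros. Near any $\xi$, fixing a suitable $w$ turns (7) into an analytic differential equation for $g$. Hence $g$ is analytic, and likewise $\bar g$. If $g'(\xi_0)=0$, then $\mu''(\xi_0-\bar g(w))\bar g'(w)=0$ for all $w$, so $\mu''$ vanishes on an interval. Thus $g'$ never vanishes, and by symmetry neither does $\bar g'$.

We cannot have $g'\bar g'\equiv1$. In that case $g$ and $\bar g$ would be affine, and $u,\rho$ would be constant along a family of parallel lines. Then $\ell$ would be affine on each line, and $e^\ell$ would not be integrable.

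**A differential equation for the noises.** There is consequently an open set on which $(u,\rho)$ are local coordinates and both sides of (7) are nonzero. There, take logarithms of absolute values in (7), apply $\partial_\xi\partial_w$, and divide by (7):
$$\frac{(\log|\lambda''|)''(u)}{\lambda''(u)}=\frac{(\log|\mu''|)''(\rho)}{\mu''(\rho)}.$$
Both sides must equal a constant $2\gamma$. Integrating twice gives
$$\lambda''=Q(\lambda'),\qquad \mu''=P(\mu'),$$
where $P,Q$ are polynomials of degree at most two with the same quadratic coefficient $\gamma$. By analyticity, these identities hold on $\mathbb R$.

A nonconstant solution of such an autonomous equation has a nonvanishing derivative, and a log-density on $\mathbb R$ cannot be convex. Hence $\lambda'',\mu''<0$, and (7) gives $g'\bar g'>0$. Logarithmic differentiation of (7) now yields
$$\frac{g''}{g'}=P'(\mu'(\rho))+g'\,Q'(\lambda'(u)),\qquad \frac{\bar g''}{\bar g'}=Q'(\lambda'(u))+\bar g'\,P'(\mu'(\rho)).\tag{8}$$

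**Bounding the slopes.** Suppose $y'$ equals a polynomial of degree two in $y$ on all of $\mathbb R$. Then $y$ stays in the closed interval between real roots of that polynomial, since otherwise it blows up in finite time in one direction. We use this in three cases.

- *$\gamma\ne0$.* Each of $\lambda',\mu'$ sweeps the open interval between two distinct roots. So $Q'(\lambda')$ and $P'(\mu')$ have ranges $(-A,A)$ and $(-B,B)$, with $A,B>0$. Fix $\xi$ and vary $w$ in the first identity of (8). Comparing the lengths of the ranges gives $|g'|\le B/A$. The second identity gives $|\bar g'|\le A/B$.
- *$\gamma=0$, and the constants $A=Q'$, $B=P'$ are not both zero.* Then $g''=g'(B+Ag')$ and $\bar g''=\bar g'(A+B\bar g')$. By symmetry, suppose $A\ne0$. Then $g'$ lies between $0$ and $-B/A$, which forces $B\ne0$. So $|g'|\le|B/A|$, and likewise $|\bar g'|\le|A/B|$.
- *$\gamma=A=B=0$.* Then $\ell$ is quadratic. Its Hessian is negative definite and has determinant $\lambda''\mu''(1-g'\bar g')$. So $g'\bar g'<1$.

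In every case, $\xi\mapsto\xi-\bar g(g(\xi)+u)$ has derivative $1-g'\bar g'\ge0$. Suppose this derivative vanishes on an interval. Then we are in one of the first two cases, and each slope attains its bound on an interval. Analyticity gives $g'\bar g'\equiv1$, which we excluded. ∎

## C Deferred Material on Algorithm 2

### C.1 Construction of the Mechanism

Reparametrize the outcome noise to be standard normal, with distribution function $\Phi$. Then $\Phi(r_Y(x,y))$ is a continuous version of the conditional distribution function of $Y$ given its parents. Since $X$ has full support, each parent set admits at most one such residual.

Let $r^1,\dots,r^M$ be the distinct outcome residuals of the models with an invertible outcome and natural distribution $\mathcal D_0$. Let $h^m(x,\cdot)$ be the inverse of $r^m(x,\cdot)$.

A *task* consists of an index $m$, a bounded open interval $I$, and finitely many Borel maps $\pi:I\to\mathbb R^{n+1}$ satisfying $r^m(\pi(v))=v$. We use two kinds.

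**Probing tasks.** For every $m$, every interval $I$ with rational endpoints, and every nonempty finite $K\subset\mathbb Q^n$, take the maps $v\mapsto(t,h^m(t,v))$ for $t\in K$.

**Separating tasks.** For each ordered pair $m\ne m'$, there is $\tau$ such that $\theta(x)=r^m(x,h^{m'}(x,\tau))$ is nonconstant. Otherwise $r^m$ would be a continuous increasing function of $r^{m'}$. Both are standard normal under $\mathcal D_0$, so they would be equal.

Take a segment whose endpoints have different values of $\theta$, and let $I$ be the open interval between these values. Let $x(v)$ be the first point of the segment with $\theta=v$. The task has the single map $\pi(v)=(x(v),h^{m'}(x(v),\tau))$. Note that $r^{m'}\circ\pi\equiv\tau$.

**Fitting all tasks into one set.** Enumerate the tasks by $l=1,2,\dots$, and write $|\cdot|$ for Lebesgue measure. We construct compact sets $C_l\subset I_l$ of positive measure. With $E_l$ the union of the images of $C_l$ under the maps of task $l$, we require:

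1. $C_l$ is disjoint from $r^{m_l}(E_j)$ for all $j<l$.
2. $|r^m(E_l)|\le2^{-l}|C_j|$ for all $m$ and all $j<l$.
3. $E_l$ is compact, and $r^m(E_l)$ is nowhere dense for every $m$.

By property 3 for the earlier tasks, some subinterval of $I_l$ satisfies property 1. Lusin's theorem gives a compact subset $C$ of it, of positive measure, on which all maps of the task are continuous. Intersect $C$ with a short closed interval that retains positive measure. By uniform continuity, this gives property 2.

Now consider each of the finitely many functions $r^m\circ\pi$ on $C$. All but countably many of its level sets are null, so we may choose a countable dense set of levels with null preimage. Remove from $C$ the preimages of open intervals around these levels. Take the intervals so short that, over all the functions, less than half the measure of $C$ is removed. The remaining compact set $C_l$ has all three properties.

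Set $E=\bigcup_lE_l$ and $f^*=\mathbf 1_E$. Best responses exist because $f^*$ takes two values. By property 2, the set
$$C_l^\circ=C_l\setminus\bigcup_{j>l}r^{m_l}(E_j)$$
has positive measure. By property 1, for $v\in C_l^\circ$,
$$E\cap\{r^{m_l}=v\}=\{\pi(v):\pi\text{ is a map of task }l\}.\tag{9}$$

### C.2 Proof of Theorem 3

**The residual is identified.** Let $r^m$ be the true residual. By (F3), it is standard normal under $\mathcal D(f^*)$.

For $m'\ne m$, consider the separating task $l$ for $(m,m')$, and let $v\in C_l^\circ$. The structural equations are onto in their noises, so some type with $u_Y=v$ has natural point $\pi(v)$. By (F1) and (F2), nearby types with $u_Y=v$ can reach $\pi(v)$. By (9), this is their only reachable point with score $1$, so they choose it.

These types have positive conditional probability for each $v\in C_l^\circ$. Hence $r^{m'}$ has an atom at $\tau$, and $r^m$ is the only atomless residual.

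**Hitting probabilities are identified.** Consider two instances with the same $(\mathcal D_0,\mathcal D(f^*))$. They share the residual $r^m$. For a finite tuple $K$ of feature vectors, let $p_1(v,K)$ and $p_2(v,K)$ be their probabilities that some point of $K$ is reachable given $U_Y=v$. These are defined for every $v$ by integrating over the other noises.

The data determine the acceptance probability given $r^m=v$, for almost every $v$. By (9) and the probing tasks, for each rational $K$ we have $p_1(v,K)=p_2(v,K)$ on a dense set of $v$.

Now fix any $v$. For a fixed type, the destinations $t$ that cost exactly $b$ form a Lebesgue-null set. Indeed, varying the topologically last feature of $t$ only translates the corresponding action, and that action's cost takes each value at most twice. By Fubini's theorem, almost every $t$ is *regular*: in both instances, it costs exactly $b$ with probability zero given $U_Y=v$.

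If $K$ consists of regular points, (F1) and dominated convergence show that $p_1,p_2$ are jointly continuous at $(v,K)$. They agree on a dense set, so they agree at $(v,K)$.

**The reachable set is identified.** We finish with the classical argument that hitting probabilities determine a random closed set (see Molchanov, 2005). Choose a countable dense set of regular points. By inclusion–exclusion, its reachable subset has the same conditional law in both instances. By (F2), the closure of this subset is the set of reachable feature vectors. The set $R(U)$ is the graph of $h^m(\cdot,v)$ over it. Integrating over $v$ completes the proof. ∎

### C.3 Proof of Corollary 4

In (a) and (b), an individual's response to $f$ is a known function of $R(U)$. Theorem 3 therefore determines $\mathcal D(f)$, and with it risk and improvement. An adaptive algorithm can be supplied with these distributions one at a time.

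For (c), recall YGL's Algorithm 3. It maintains an ancestral set $W$, and tests a feature $i\in W$ by deploying
$$f_i=X_i-\mathbb E_{\mathcal D_0}[X_i\mid\text{neighbors of }i\text{ in }W].$$
Their Proposition 5 and the proof of their Theorem 6 establish two facts under the stated hypotheses.

- If $i$ is a leaf of $G[W]$, every best response to $f_i$ acts only on $i$.
- If $i$ is not a leaf, some node of $W\setminus\{i\}$ has different means under $\mathcal D(f_i)$ and $\mathcal D_0$.

We use the following test, which depends only on $\mathcal D_0$ and the law of $R(U)$. Accept $i$ if, almost surely, all maximizers of $f_i$ over $R(U)$ agree on $W\setminus\{i\}$, and these common coordinates have their natural means.

A leaf passes by the first fact. If a non-leaf passed, deploying $f_i$ would preserve those means under any tie-breaking, contradicting the second fact. So the test finds exactly the feature leaves, and if there are none, $Y$ is the only leaf. Orienting a leaf's edges toward it, deleting it and repeating recovers $G$.

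Finally, let $(X_1,Y)$ be standard Gaussians with correlation $\varrho\in(0,1)$, let the other features be isolated, and let $c(a)=\|a\|_2^2$. The graphs $X_1\to Y$ and $Y\to X_1$ share their skeleton and $\mathcal D_0$. In both, each $f_i$ induces a constant positive action on $i$ alone, which shifts exactly the means of $i$ and its descendants. Both instances thus satisfy the hypotheses of (c), and at least one deployment is needed to distinguish them. ∎
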